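# The Universal Lower Bound for Causal Structure Learning Is a Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov equivalence class (MEC) on $n$ nodes whose chain components have $r$ maximal cliques in total. Porwal, Srivastava and Sinha showed that certifying any DAG in the class takes between $(n-r)/2$ and $n-r$ single-node interventions. We ask what $n-r$ itself measures, and show that it is the dimension of the class in three senses. First, the DAGs are the vertices of a CAT(0) complex whose maximal cells all have dimension $n-r$. It follows that $n-r$ is exactly the VC dimension of the class, and exactly the vertex connectivity of its covered edge reversal graph. Second, the nodes can be placed in a space of dimension at most $12(n-r)+1$ so that the DAGs are precisely the results of sorting the nodes along the directions in a convex cone. Fewer than $n-r$ dimensions never suffice. Third, after $m$ interventions drawn from an arbitrary unknown distribution, a simple rule predicts the outcome of the next one with error probability at most $(n-r)/(m+1)$. This rate is optimal up to a constant factor for every MEC.

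## 1 Introduction

Observational data identify a causal DAG only up to its Markov equivalence class. The class is described by a partially directed *essential graph*, and the directions of its undirected edges have to be found by experiment. Since experiments are costly, one would like to read off from the essential graph how much remains to be learned.

Squires et al. (2020) proposed to do this with *universal lower bounds*, which depend only on the essential graph and hold whichever DAG in the class is the true one. Porwal, Srivastava and Sinha (2022) found one that is tight within a factor of two. Let $n$ be the number of nodes, let $r$ be the total number of maximal cliques in the chain components, and put

$$d=n-r .$$

They proved that, for every DAG in the class, the smallest set of single-node interventions that orients the essential graph has size between $d/2$ and $d$. Their proof cuts a special topological ordering, called a *clique-block shared-parents (CBSP) ordering*, into $r$ cliques.

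**What does $n-r$ measure?** In that proof $d$ is a count that approximates another quantity. Two examples suggest that it has a meaning of its own. If the essential graph is a tree, then $d=1$, and a DAG is specified by a root that slides along the tree. If it is complete, then $d=n-1$, and the DAGs are the vertices of the $(n-1)$-dimensional permutohedron. We therefore ask:

> Does every MEC have $n-r$ degrees of freedom? Can it be described by $O(n-r)$ real parameters, and learned from $O(n-r)$ experiments by someone who does not already know the DAG?

### 1.1 Contributions and Organization of the Paper

The answer is yes, provided that learning is understood as learning to predict.

Section 3 identifies an MEC with the set of sign patterns of an explicit convex cone. This gives a CAT(0) cell complex of pure dimension $d$, whose maximal cells come exactly from the CBSP orderings (Theorem 5). We deduce that $d$ is the largest number of edges that can be oriented independently of one another. We also deduce that any two equivalent DAGs are joined by $d$ internally disjoint sequences of covered edge reversals, and that $d$ cannot be increased for any MEC (Theorem 7). Chickering's (1995) theorem provides one such sequence.

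Section 4 contains the main technical result (Theorem 9). The cone lies in $\mathbb R^n$, but a subspace of dimension at most $12d+1$ already produces every DAG in the class.

Section 5 concerns interventions of any size whose targets the learner does not control. For every MEC, the optimal error in predicting a new intervention from $m$ earlier ones lies between $d/(4e(m+1))$ and $d/(m+1)$, once $m\ge d/2$ (Theorems 12 and 14). So a passive learner reaches any fixed accuracy with $O(d)$ interventions. Exact identification can cost a further factor of $\log n$, even adaptively.

Standard arguments are deferred to the appendix.

### 1.2 Related Work

Choo, Shiragur and Bhattacharyya (2022) showed that interventions certify a DAG exactly when they cut all its covered edges. They also gave an adaptive algorithm that finds the DAG with $O(d\log n)$ single-node interventions. Choo, Gouleakis and Bhattacharyya (2023) showed that the cost of certification can vary by a factor of two within one class.

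The closest work on the geometry is that of Bernstein and Tetali (2017). They describe the reversal graph as a union of products of permutohedra and state that its minimum degree is $n-r$. Their description uses one product for each maximal clique. The example in Section 3 needs more, so we do not rely on it and we include a proof of the degree statement. Mohammadi et al. (2018) relate covered edges to the edges of a different polytope, the DAG associahedron.

Our cone makes every MEC a realizable *complex of oriented matroids* in the sense of Bandelt, Chepoi and Knauer (2018). Contractibility and the relation between cells and VC dimension are general features of such complexes (see also Chepoi, Knauer and Philibert, 2022). Chalopin, Chepoi and Knauer (2024) realize convex geometries by cones, and ask whether median systems of dimension $d$ can be realized in dimension $O(d)$. Theorem 9 answers the analogous question for MECs. No such bound follows from VC dimension alone: classes of VC dimension two can require polynomially many coordinates (Alon, Moran and Yehudayoff, 2016).

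Section 5 constructs a stable sample compression scheme. The passage from such a scheme to error bounds is known (Littlestone and Warmuth, 1986; Bousquet et al., 2020).

## 2 Preliminaries

**Graphs.** Let $G$ be the graph on all $n$ nodes $V$ formed by the undirected edges of the essential graph. It is chordal and has $r$ maximal cliques, counting isolated vertices. The DAGs in the MEC correspond to the acyclic orientations of $G$ without v-structures (Andersson, Madigan and Perlman, 1997). We write $\mathcal M$ for the set of these orientations and work with it throughout. We assume that $G$ has an edge, so that $d\ge1$.

For $D\in\mathcal M$, the *family* $\mathrm{fa}_D(v)=\mathrm{pa}_D(v)\cup\{v\}$ is a clique. We call $v$ a *clique sink* of $D$ if its family is a maximal clique, and a *non-sink* otherwise. Each maximal clique is the family of exactly one vertex, so every $D\in\mathcal M$ has exactly $d$ non-sinks (Porwal et al., 2022). A DAG orders each clique linearly, which lets us speak of the *$D$-last* vertex of a clique and of its *$D$-initial segments*.

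An edge $a\to b$ is *covered* if $\mathrm{pa}_D(b)=\mathrm{fa}_D(a)$. The *reversal graph* has vertex set $\mathcal M$, and joins two DAGs when they differ in one edge.

**Interventions.** An intervention is a set $I\subseteq V$. It *cuts* the edges that have exactly one endpoint in $I$. We assume causal sufficiency and ideal interventions, and observational data are always available. For a family $\mathcal I$ of interventions, $\mathcal E_{\mathcal I}(D)$ denotes the interventional essential graph. It directs exactly those edges on which all DAGs that are $\mathcal I$-equivalent to $D$ agree. We use the following known results.

**Theorem 1** (Chickering, 1995; Hauser and Bühlmann, 2012). *Let $D,D'\in\mathcal M$.*

1. *Reversing one edge of $D$ gives a member of $\mathcal M$ if and only if the edge is covered.*
2. *If $D\ne D'$, some covered edge of $D$ has the opposite direction in $D'$.*
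3. *$D$ and $D'$ are $\mathcal I$-equivalent if and only if they agree on every edge cut by a member of $\mathcal I$.*
4. *The chain components of $\mathcal E_{\mathcal I}(D)$ are induced subgraphs of $G$. Orienting each of them acyclically and without v-structures gives a DAG that is $\mathcal I$-equivalent to $D$.*

The next observation is folklore, and is proved in the appendix.

**Observation 2.** *Let $D\in\mathcal M$ and let $G[H]$ be connected. Then $D[H]$ has a unique source, from which all of $H$ is reachable. A vertex outside $H$ that has a neighbor in $H$, but no parent in $H$, is a parent of this source.*

## 3 Geometric Dimension

A vector $x\in\mathbb R^V$ orients edges from smaller to larger values. Avoiding a v-structure on an induced path $a-b-c$ then means $x_b<\max(x_a,x_c)$, which is not a convex condition. It turns out that no DAG is lost if the maximum is replaced by the average.

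**Definition 3.** Let $K$ be the open convex cone

$$K=\{x\in\mathbb R^V:\ x_a+x_c>2x_b\ \text{ for every induced path } a-b-c \text{ of } G\}.$$

For $x\in K$, the *pattern* $F(x)$ is obtained from $G$ by directing an edge as $u\to v$ if $x_u<x_v$, and leaving it undirected if $x_u=x_v$. The *blocks* of a pattern are the connected components of its undirected part. A DAG *refines* a pattern if it contains all of the pattern's arrows.

**Lemma 4.** *Let $F$ be a pattern and let $D\in\mathcal M$.*

1. *The blocks of $F$ are cliques, and vertices in the same block have the same parents in $F$. The members of $\mathcal M$ that refine $F$ are obtained by choosing an arbitrary linear order on each block.*
2. *If $D$ refines $F$, let $T(F)$ be the set of edges of $D$ that join consecutive vertices of a block. Then $F\mapsto T(F)$ is a bijection from the patterns refined by $D$ to the sets of covered edges of $D$ with distinct tails. In particular, the fully directed patterns are exactly the members of $\mathcal M$.*
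3. *The tails of the covered edges of $D$ are exactly its $d$ non-sinks.*

*Proof.* (1) Let $F=F(x)$. If $a$ and $c$ are distinct neighbors of $b$ with $x_a,x_c\le x_b$, then they are adjacent, by the definition of $K$. Hence blocks are cliques, vertices in a block share their parents, and $F$ has no v-structure. Since $K$ is open, small perturbations of $x$ realize all choices of linear orders on the blocks. The resulting patterns are acyclic and have no v-structures, so they lie in $\mathcal M$. Conversely, every refining DAG orders each block linearly.

(2) By (1), the edges of $T(F)$ are covered. Their tails are distinct, and together with $D$ they determine $F$.

Now let $T$ be any set of covered edges with distinct tails. Their heads are also distinct, because the tail of a covered edge is the $D$-last parent of its head. So $T$ partitions $V$ into directed paths, some of which may be single vertices. On such a path $v_1\to\dots\to v_j$ we have

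$$\mathrm{pa}_D(v_i)=\mathrm{pa}_D(v_1)\cup\{v_1,\dots,v_{i-1}\}.$$

Fix a topological ordering $\sigma$ of $D$, and give every vertex $v$ of this path the value $x_v=2^{\sigma(v_1)}$. If $u\to v$ and $u$ lies on another path, then $u\in\mathrm{pa}_D(v_1)$, so $x_v\ge2x_u$.

Consider an induced path $a-b-c$. The parents of $b$ and the vertices on the path of $T$ through $b$ form a clique. Hence one of $a,c$ is a child of $b$ on another path, and $x_a+x_c>2x_b$. Thus $x\in K$, the DAG $D$ refines $F(x)$, and $T(F(x))=T$.

(3) If $a\to b$ is covered, then $\mathrm{fa}_D(a)\subsetneq\mathrm{fa}_D(b)$, so $a$ is a non-sink. Conversely, let $a$ be a non-sink. Let $b$ be the earliest vertex in $\sigma$ that lies outside $\mathrm{fa}_D(a)$ and is adjacent to all of it. Then $a\to b$, and acyclicity gives $\mathrm{fa}_D(a)\subseteq\mathrm{pa}_D(b)$. Any other parent of $b$ would be an earlier choice than $b$. So $a\to b$ is covered. ∎

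To a pattern $F$ we attach the polytope

$$Z_F=\sum_{u\to v\text{ in }F}e_v\;+\sum_{u-v\text{ in }F}[e_u,e_v].$$

If $F=F(x)$, this is the face of the zonotope $\sum_{uv\in E(G)}[e_u,e_v]$ on which $\langle x,\cdot\rangle$ is largest. It is a product of permutohedra, one for each block, and its dimension is $n$ minus the number of blocks. Its faces arise by perturbing $x$, so they also belong to patterns. The cells $Z_F$ therefore form a polytopal complex, which we call $X$.

For example, let $G$ consist of a path $u-v-w$, a vertex $a$, and a vertex $b$ adjacent to these four. Here $n=5$, $r=3$ and $d=2$. The complex has 13 vertices and four maximal cells. The blocks $\{b,u,v\}$ and $\{b,v,w\}$ give two hexagons. The block $\{a,b\}$, together with either $\{u,v\}$ or $\{v,w\}$, gives two squares.

Recall how Porwal et al. define a CBSP ordering. A topological ordering is cut after each clique sink. Each piece must be a clique, and consecutive vertices $a,b$ in a piece must satisfy $\mathrm{pa}_D(a)\subseteq\mathrm{pa}_D(b)$.

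**Theorem 5.** *The vertices and edges of $X$ form the reversal graph. Every maximal cell has dimension $d$, and the block partitions of the maximal cells containing $D$ are exactly those given by the CBSP orderings of $D$. Moreover, $X$ is contractible, and it is CAT(0) in its intrinsic Euclidean metric.*

*Proof.* By Lemma 4, the cells containing $D$ correspond to the sets $T$ that choose at most one covered edge out of each non-sink. Inclusion of cells is inclusion of these sets, and the cell of $T$ has dimension $|T|$. Cells with $|T|=1$ are covered edge reversals. Each of the $d$ non-sinks has a covered edge to choose, so every maximal $T$ has size $d$.

As $D$ has no v-structures, the CBSP conditions say precisely that consecutive vertices in a piece are joined by a covered edge. A CBSP ordering thus gives a set $T$ of size $d$. Conversely, if $|T|=d$, the paths of $T$ end exactly at the clique sinks. Listing these paths by increasing value of the vector $x$ from the proof of Lemma 4(2) gives a CBSP ordering.

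The last sentence of the theorem is proved in the appendix. ∎

### 3.1 Exact Characterizations of the Bound

Fix a reference DAG $R\in\mathcal M$. A *descent* of $D$ is a covered edge of $D$ that has the opposite direction in $R$. A DAG can have $n-1$ covered edges even when $d=1$, but it cannot have many descents.

**Lemma 6.** *Every $D\in\mathcal M$ has at most $d$ descents.*

*Proof.* If $a\to b$ and $a\to c$ are both covered, then $b$ and $c$ have the same parents, so they are not adjacent. Hence $R$ cannot contain $b\to a\leftarrow c$. The descents therefore have distinct tails, and Lemma 4(3) applies. ∎

A set $S$ of edges is *shattered* if all $2^{|S|}$ orientations of $S$ occur in $\mathcal M$. The *VC dimension* of $\mathcal M$ is the largest size of a shattered set.

**Theorem 7.** *The VC dimension of $\mathcal M$, the minimum degree of the reversal graph, and the vertex connectivity of the reversal graph are all equal to $d$.*

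*Proof.* For a maximal cell, $T(F)$ consists of one path in each block and has $d$ edges. Every orientation of a path extends to a linear order, so $T(F)$ is shattered by Lemma 4(1).

Conversely, let $S$ be shattered, and consider the linear map $x\mapsto(x_u-x_v)_{uv\in S}$. The image of $K$ is convex and meets every open orthant of $\mathbb R^S$. No closed halfspace bounded by a hyperplane through the origin does so. Hence the origin is an interior point of the image. It follows that the map is onto, so $S$ is a forest. It also follows that some pattern $F$ leaves all of $S$ undirected. Then $|S|$ is at most $n$ minus the number of blocks of $F$, which is at most $d$.

Every degree is at least $d$, by Lemma 4(3). If $D$ differs from $R$ in as many edges as possible, then all its covered edges are descents. Its degree is then at most $d$, by Lemma 6. This also bounds the connectivity from above.

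Finally, any two maximal cells are joined by a sequence of maximal cells in which consecutive ones share a $(d-1)$-dimensional cell. For cells through a common DAG, change the chosen covered edges one at a time. The general case follows because the reversal graph is connected and each of its edges lies in a maximal cell.

Now delete fewer than $d$ vertices. The graph of each maximal cell stays connected, since the graph of a $d$-polytope is $d$-connected (Balinski, 1961). Each $(d-1)$-dimensional cell has at least $d$ vertices, so it keeps one. The remaining graph is therefore connected. ∎

## 4 Linear Dimension

The cone $K$ uses one coordinate for each node. We now show that the number of coordinates needed is governed by $d$ alone.

**Definition 8.** The *linear dimension* $\ell(G)$ is the least dimension of a subspace $U\subseteq\mathbb R^V$ such that every $D\in\mathcal M$ equals $F(x)$ for some $x\in U\cap K$.

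After choosing a basis of $U$, we can write $x_v=\langle f_v,w\rangle$ with fixed vectors $f_v\in\mathbb R^{\ell(G)}$. The condition $x\in K$ confines $w$ to an open polyhedral cone. Sorting the nodes along the directions $w$ in this cone that tie no edge gives all of $\mathcal M$ and nothing else.

**Theorem 9.** *For every chordal graph $G$,*

$$d\le \ell(G)\le 12d+1 .$$

*More precisely, there are real numbers $c_v$ and weights $M_v>0$ with the following property. For every $D\in\mathcal M$ there is a polynomial $p$ of degree at most $6d$ such that $x_v=M_v\,p(c_v)^2$ defines a point of $K$ with $F(x)=D$.*

We compare $D$ with a carefully chosen reference DAG. The vertices at which the two differ will fall into at most $3d$ paths of a forest that does not depend on $D$. Two roots of $p$ will put a whole path in its correct position, however long the path is. Using a squared polynomial to single out a few points is a device familiar from neighborly polytopes (Gale, 1963).

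Number the vertices $1,\dots,n$ by *maximum cardinality search*: the next number always goes to a vertex with the largest number of neighbors already numbered. Let $R$ direct every edge from its smaller to its larger endpoint. Then $R\in\mathcal M$ (Tarjan and Yannakakis, 1984). Write $P(v)=\mathrm{pa}_R(v)$ and $C(v)=\mathrm{fa}_R(v)$.

### 4.1 How a DAG Differs from the Reference

Fix $D\in\mathcal M$. Call an edge *reversed* if $D$ and $R$ disagree on it. The *groups* are the connected components of the graph on $V$ formed by the reversed edges.

**Lemma 10.** *Let $A=\{g_1<\dots<g_l\}$ be a group.*

1. *The set $O=P(v)\setminus A$ is the same for all $v\in A$. In particular, its elements are smaller than $g_1$.*
2. *For each $i<l$, the set $P(g_{i+1})$ is a $D$-initial segment of $C(g_i)$.*

*Proof.* (1) Let $v\in A$ and $u\in P(v)\setminus A$, and let $vw$ be a reversed edge. Both DAGs contain $u\to v$. One of them contains $w\to v$, so $u$ and $w$ are adjacent. The other contains $u\to v\to w$, and hence $u\to w$. The edge $uw$ is not reversed, so $u\in P(w)$. The claim follows because $A$ is connected by reversed edges.

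(2) The vertices of $O$ are also $D$-parents of all of $A$, so it suffices to work inside $A$. Put $P_i=P(g_i)\cap A$ and $C_i=P_i\cup\{g_i\}$. A *branch at time $i$* is a component $H$ of $G[\{g_{i+1},\dots,g_l\}]$. Let $N(H)$ be its set of neighbors in $\{g_1,\dots,g_i\}$. Observation 2, applied to $R$, gives

$$N(H)=P(\min H)\cap A ,$$

so $N(H)$ is a clique.

Some reversed edge leaves $H$, so $D$ has an edge from $H$ into $N(H)$. Let $s$ be the $D$-last vertex of $N(H)$. Then $s$ has a $D$-parent $h\in H$. Otherwise Observation 2 would make $s$ a $D$-ancestor of all of $H$, closing a directed cycle. Every $D$-parent of $s$ in $\{g_1,\dots,g_i\}$ is adjacent to $h$, and so lies in $N(H)$. Consequently,

$$\text{if } N(H)\subseteq C_i,\text{ then } N(H)\text{ is a $D$-initial segment of } C_i. \tag{1}$$

We prove by induction on $i$ that $N(H)\subseteq C_i$ for every branch $H$ at time $i$. This is clear for $i=1$. Assume it at time $i<l$, and let $H$ be the branch containing $g_{i+1}$, so that $N(H)=P_{i+1}$.

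Let $H'$ be another branch at time $i$. When the search chose $g_{i+1}$, that vertex had $|O|+|N(H)|$ numbered neighbors, while $\min H'$ had at least $|O|+|N(H')|$. Thus $|N(H')|\le|N(H)|$. By (1), both sets are initial segments of $C_i$, so $N(H')\subseteq P_{i+1}\subseteq C_{i+1}$. At time $i+1$, the set $H'$ is still a branch and has the same neighbors.

All other branches at time $i+1$ lie inside $H$, and their neighbors lie in $N(H)\cup\{g_{i+1}\}=C_{i+1}$. This completes the induction. Applying (1) to $N(H)=P_{i+1}$ proves the lemma. ∎

By Lemma 10, the indices $i$ for which a given $z\in A$ lies in $C_i$ form an interval. Let $\mathrm{last}(z)=g_i$ for the largest such $i$. Suppose that $y\to z$ in $D$, with $y,z\in A$. The two vertices lie in a common $C_i$, and from then on $y$ remains for as long as $z$ does. So $\mathrm{last}(y)\ge\mathrm{last}(z)$.

Vertices with the same value of $\mathrm{last}$ form a clique. We break ties among them by setting

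$$\varphi(z)=\mathrm{last}(z)+\tfrac1n\,\bigl|\{y\in A:\ \mathrm{last}(y)=\mathrm{last}(z),\ z\to y\text{ in }D\}\bigr| .$$

Then $1\le\varphi(z)<n+1$, and

$$\varphi(y)>\varphi(z)\quad\text{for every edge } y\to z \text{ of } D \text{ inside a group.} \tag{2}$$

### 4.2 A Fixed Forest

If $P(v)\neq\emptyset$, let $u(v)=\max P(v)$, so that $P(v)\subseteq C(u(v))$. Call such a vertex $v$ an *heir* if $C(v)$ and $C(u(v))$ are maximal cliques of the same size. In that case $C(u(v))\setminus P(v)$ consists of one vertex $\pi(v)<v$, the *donor* of $v$. All other vertices are *founders*.

Joining each heir to its donor gives a forest rooted at the founders. This forest does not depend on $D$. Call a vertex *moved* if its group has more than one element.

**Lemma 11.**

1. *If $v$ is a moved heir, then $\pi(v)$ lies in the group of $v$, and $\varphi(\pi(v))=u(v)$.*
2. *Distinct moved heirs have distinct donors.*
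3. *At most $3d$ founders are moved.*

*Proof.* We use the following fact:

$$\text{if $v$ is moved and $C(v)$ is maximal, then $v$ is not $D$-last in $C(v)$.} \tag{3}$$

Indeed, if it were, maximality would give $\mathrm{fa}_D(v)=C(v)$, and no edge at $v$ would be reversed.

(1) Let $A=\{g_1<\dots<g_l\}$ be the group of $v$. By (3), $P(v)$ meets $A$. Lemma 10(1) then gives $u(v)=g_i$ for some $i<l$. It also gives $\pi(v)\in A$, since $\pi(v)\in P(g_i)\setminus P(v)$.

The vertices of $P(v)\cap A$ lie in both $C_i$ and $C(v)$, so they lie in $P_{i+1}$ by the interval property. On the other hand $P_{i+1}\neq C_i$, because $C(g_i)$ is maximal. Hence $C_i\setminus P_{i+1}=\{\pi(v)\}$. So $\pi(v)$ is the only vertex of $A$ whose value of $\mathrm{last}$ is $g_i$, and $\varphi(\pi(v))=g_i=u(v)$.

(2) Suppose that distinct moved heirs $v,v'$ share a donor. By part (1), $u(v)=u(v')$, so $P(v)=P(v')$. In particular $v$ and $v'$ are not adjacent. By (3), both are $D$-parents of the $D$-last vertex of $P(v)$. This is a v-structure.

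(3) Consider a group with $l\ge2$ that contains $k$ non-sinks of $R$. The vertex $g_1$ is $D$-last in $C(g_1)$, so by (3) it is one of these non-sinks.

Put $h_i=|P(g_i)|$. By Lemma 10(2), $h_{i+1}\le h_i+1$, and equality forces $g_i$ to be a non-sink of $R$. The sequence therefore rises at most $k$ times, by one each time. Since $h_l\ge h_1$, it falls at most $k$ times.

Suppose that $g_i$ and $g_{i+1}$ are both clique sinks of $R$, and that $h_{i+1}\ge h_i$. Then $h_{i+1}=h_i$, so $P(g_{i+1})$ is $C(g_i)$ with its $D$-last vertex removed. By (3), the removed vertex is not $g_i$. Thus $u(g_{i+1})=g_i$, and $g_{i+1}$ is an heir.

Every founder in the group is therefore a non-sink, or directly follows a non-sink, or occurs at a fall. There are at most $3k$ such vertices. Summing over the groups gives at most $3d$. ∎

### 4.3 Proof of Theorem 9

For the lower bound, take a shattered set $S$ of size $d$. The image of $U$ under $x\mapsto(x_u-x_v)_{uv\in S}$ is a subspace that meets every open orthant. It is therefore all of $\mathbb R^S$, and $\dim U\ge d$.

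*Construction.* Put $b_v=n4^v$, and let $\rho(v)$ be the founder at the root of the tree containing $v$. For an heir $v$, define

$$\lambda_v=2b_{\pi(v)}-b_{\rho(v)}+u(v).$$

Since $\rho(v)\le\pi(v)<v$ and $1\le u(v)\le n$, we have

$$b_{\pi(v)}<\lambda_v<b_v/2 . \tag{4}$$

In particular, the numbers $\lambda_v$ strictly increase along every path leading away from a founder. For a small parameter $t>0$, set $M_v=t^{-4b_v}$ and

$$c_v=v\quad\text{for a founder},\qquad c_v=c_{\pi(v)}+v\,t^{\lambda_v}\quad\text{for an heir}.$$

None of these quantities depends on $D$.

Now fix $D$. By Lemma 11, the moved vertices split into at most $3d$ *chains* $z_0,\dots,z_k$, where $z_0$ is a founder and $\pi(z_{j+1})=z_j$. Each chain lies in one group, and different chains lie in different trees. For a chain whose group has minimum $g$, put

$$\alpha=b_{z_0}-b_g\ge0,\qquad \beta=2b_{z_k}-b_{z_0}+\varphi(z_k)>b_{z_k}.$$

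Let $p$ be the monic polynomial that has, for each chain, the two roots

$$c_{z_0}+\tfrac12t^{\alpha}\qquad\text{and}\qquad c_{z_k}+\tfrac12t^{\beta}.$$

Its degree is at most $6d$.

*Orders of magnitude.* For a finite sum of real powers of $t$, let $\mathrm{ord}$ be the least exponent with a nonzero coefficient, with $\mathrm{ord}\,0=\infty$. The $c_v$ have integer coefficients, so for every $\gamma\ge0$,

$$\mathrm{ord}\bigl(c_v-c_w-\tfrac12t^\gamma\bigr)=\min\{\mathrm{ord}(c_v-c_w),\gamma\}.$$

Define $\tau(v)=2b_v-\mathrm{ord}\,p(c_v)$. As $t\to0$, the number $x_v=M_vp(c_v)^2$ is asymptotic to a positive constant times $t^{-2\tau(v)}$.

We compute $\mathrm{ord}\,p(c_v)$ one root at a time. The roots of a chain contribute $0$ when $v$ is outside the chain's tree. When $v$ is in that tree, the first root contributes $\alpha$, because $\alpha<b_{z_0}<\lambda_w$ for every heir $w$ of the tree.

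Suppose first that $v=z_j$ lies on a chain. If $j<k$, the second root contributes $\lambda_{z_{j+1}}$, which is smaller than $\beta$ by (4). If $j=k$, it contributes $\beta$. By Lemma 11(1), the contribution equals $2b_{z_j}-b_{z_0}+\varphi(z_j)$ in both cases. Hence

$$\tau(v)=b_g-\varphi(v)\quad\text{for every moved $v$ whose group has minimum $g$.} \tag{5}$$

Suppose next that $v$ is not moved. If its tree contains no chain, then $\tau(v)=2b_v$. Otherwise $v$ is an heir that is not on the chain. The coefficient of $t^{\lambda_v}$ is $v$ in $c_v$, and it is $0$ or some $z_j\ne v$ in $c_{z_k}$. So the second root contributes at most $\lambda_v$. By (4), $\mathrm{ord}\,p(c_v)\le2\lambda_v<b_v$, and thus $b_v<\tau(v)\le2b_v$.

In all cases, a vertex whose group has minimum $g$ satisfies

$$b_g/2<\tau(v)\le2b_g . \tag{6}$$

*Verification.* Let $y\to z$ be an edge of $D$. If $y$ and $z$ lie in the same group, then $\tau(y)<\tau(z)$ by (2) and (5). Otherwise $y\in P(z)$, and by Lemma 10(1) the group of $y$ has a smaller minimum than the group of $z$. Then $\tau(y)<\tau(z)$ by (6).

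So for all sufficiently small $t$, every edge $y\to z$ of $D$ satisfies $x_z\ge2x_y>0$. On an induced path $a-b-c$, at least one of $a,c$ is a child of $b$. Hence $x\in K$ and $F(x)=D$.

Since $\mathcal M$ is finite, a single value of $t$ works for every $D$. All the resulting points lie in the subspace

$$U=\{(M_v\,q(c_v))_{v\in V}:\ q\text{ a real polynomial of degree at most }12d\},$$

whose dimension is at most $12d+1$. ∎

## 5 Random Multi Node Interventions

Let $\mu$ be an arbitrary distribution on subsets of $V$, unknown to the learner. The learner receives independent draws $\mathcal I=(I_1,\dots,I_m)$ from $\mu$, together with $\mathcal E_{\mathcal I}(D)$ for the true DAG $D$. The *error* of its estimate $\hat D$ is

$$\mathrm{err}(\hat D)=\Pr_{J\sim\mu}\bigl[\hat D\text{ and }D\text{ disagree on some edge cut by }J\bigr].$$

By Theorem 1(3), this is the probability that one more experiment refutes $\hat D$. For $J=\{v\}$, being correct means having the entire parent set of $v$ right.

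The *reference rule* fixes any $R\in\mathcal M$ in advance, and directs every undirected edge of $\mathcal E_{\mathcal I}(D)$ as in $R$. By Theorem 1(4), the result is $\mathcal I$-equivalent to $D$.

**Theorem 12.** *For every $D\in\mathcal M$, every $\mu$ and every $\varepsilon>0$, the reference rule satisfies*

$$\mathbb E\,\mathrm{err}(\hat D)\le\frac{d}{m+1},\qquad \Pr\bigl[\mathrm{err}(\hat D)>\varepsilon\bigr]\le4^d e^{-\varepsilon(m/2-d)} .$$

The proof rests on the fact that at most $d$ of the experiments matter to the rule.

**Lemma 13.** *Every family $\mathcal I$ has a subfamily $\mathcal I_0$ of at most $d$ interventions such that the reference rule returns the same DAG for all $\mathcal I'$ with $\mathcal I_0\subseteq\mathcal I'\subseteq\mathcal I$.*

*Proof.* We first show that $\hat D$ is the only DAG that is $\mathcal I$-equivalent to $D$ and has all its descents cut by $\mathcal I$.

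Suppose that $\hat D$ has an uncut descent. Reversing it gives another $\mathcal I$-equivalent DAG, so this edge is undirected in $\mathcal E_{\mathcal I}(D)$. But then $\hat D$ agrees with $R$ on it, a contradiction.

Now let $D'\ne\hat D$ be $\mathcal I$-equivalent to $D$. By Theorem 1(2), some covered edge of $D'$ has the opposite direction in $\hat D$. This edge is uncut and is undirected in $\mathcal E_{\mathcal I}(D)$. So $\hat D$ directs it as $R$ does, and it is an uncut descent of $D'$.

Form $\mathcal I_0$ by choosing, for each descent of $\hat D$, one intervention that cuts it. By Lemma 6, $|\mathcal I_0|\le d$. If $\mathcal I_0\subseteq\mathcal I'\subseteq\mathcal I$, then $\hat D$ is $\mathcal I'$-equivalent to $D$ and all its descents are cut by $\mathcal I'$. So the rule returns $\hat D$ for $\mathcal I'$ as well. ∎

*Proof of Theorem 12.* Apply Lemma 13 to $m+1$ independent draws. Leaving out a draw that is not in $\mathcal I_0$ does not change the estimate, so the estimate is still correct on that draw. Thus at most $d$ draws are mispredicted from the other $m$. The first bound follows by symmetry.

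For the second bound we follow Bousquet et al. (2020). Split the $m$ draws into $2d$ fixed batches, each of size at least $\lfloor m/2d\rfloor$. By Lemma 13, $\hat D$ equals the estimate computed from some $d$ of the batches. It is correct on the remaining draws, of which there are at least $m/2-d$. For a fixed choice of batches, the probability that the estimate has error above $\varepsilon$ and is correct on all those draws is at most $e^{-\varepsilon(m/2-d)}$. There are at most $4^d$ choices. ∎

### 5.1 Tightness of the Rate

The matching lower bound is universal: it holds on a cell through any prescribed DAG.

**Theorem 14.** *Let $D\in\mathcal M$ and $m\ge d/2$. There are a cell of $X$ containing $D$, and a distribution $\mu$ on interventions of size at most one, such that every learner has expected error at least $d/(4e(m+1))$ for some true DAG in that cell.*

*Proof.* A maximal cell at $D$ gives $d$ covered edges that form disjoint paths. Taking alternate edges, we obtain $k=\lceil d/2\rceil$ vertex-disjoint covered edges $a_i\to b_i$. By Lemma 4 they span a cube, whose $2^k$ DAGs differ only on these edges.

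Let $\mu$ give probability $1/(m+1)$ to each $\{a_i\}$, and the remaining probability to the empty intervention. Choose the true DAG uniformly from the cube. If $\{a_i\}$ is never drawn, the direction of $a_ib_i$ is independent of the data, and the learner gets it wrong with probability $1/2$. The expected error is therefore at least

$$\frac12\cdot\frac{k}{m+1}\Bigl(1-\frac1{m+1}\Bigr)^m\ \ge\ \frac{d}{4e(m+1)} .$$

Some DAG in the cube has at least this expected error. ∎

### 5.2 Comparison with Known Bounds

Theorem 12 gives a passive design whose size is close to the universal lower bound. Fix one endpoint of each edge of $G$, sample $\lceil d/\varepsilon\rceil$ edges uniformly and independently, and intervene on their fixed endpoints. Whatever the true DAG is, the reference rule misdirects at most an $\varepsilon$ fraction of the edges of $G$ in expectation.

Exact identification is more expensive. A passive design that always identifies the DAG must cut every edge of $G$. On a path, where $d=1$, this takes $\lfloor n/2\rfloor$ single-node interventions, and adaptive algorithms still need $\Omega(\log n)$ (Choo et al., 2022).

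The generic bound for a consistent learner is $O(\varepsilon^{-1}\log|\mathcal M|)$ draws. On trees and on complete graphs this exceeds the bound of Theorem 12 by a factor of order $\log n$.

The choice of rule is what removes this factor, as an example adapted from Daniely et al. (2015) shows. Let $G$ be a star whose true root is the center, and let $\mu$ be uniform on sets of leaves. After $\frac12\log_2 n$ draws, with high probability some leaf has never been targeted. The DAG rooted at that leaf fits all the data and has error $1/2$.

## 6 Conclusion

The quantity $n-r$ in the universal lower bound is the dimension of the Markov equivalence class, and CBSP orderings describe its maximal cells. It equals the VC dimension of the class and the connectivity of the reversal graph. Up to constant factors, it also gives the number of linear parameters that describe the class and the rate at which the class can be learned from random experiments.

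We have not optimized the constant $12$ in Theorem 9, and we do not know whether $2(n-r)+1$ coordinates always suffice. Our construction also uses numbers of very different magnitudes. Whether $O(n-r)$ coordinates can be achieved with numbers of polynomial bit length remains open.

## Appendix A: Omitted Proofs

### A.1 Proof of Observation 2

Let $h_0$ be a source of $D[H]$. A shortest path from $h_0$ in $G[H]$ is induced, and its first edge points away from $h_0$. Since there are no v-structures, so do all its other edges. Hence all of $H$ is reachable from $h_0$, and there is no other source.

Let $s\notin H$ have a child in $H$ and no parent in $H$. Take a directed path $h_0\to\dots\to h_j$ in $D[H]$ ending at that child. If $s\to h_i$ with $i\ge1$, then $s$ and $h_{i-1}$ are both parents of $h_i$. They are therefore adjacent, and $s\to h_{i-1}$. By induction, $s\to h_0$. ∎

### A.2 The Complex Is Contractible and CAT(0)

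For a pattern $F$, let $W_F$ be the set of $x\in K$ with $x_u<x_v$ for every arrow $u\to v$ of $F$. These open convex sets cover $K$. Several of them intersect exactly when some DAG refines all the corresponding patterns. This happens exactly when the corresponding cells $Z_F$ intersect.

The covers $\{W_F\}$ of $K$ and $\{Z_F\}$ of $X$ thus have the same nerve, and all their nonempty intersections are convex. By the nerve theorem (Björner, 1995), $X$ is homotopy equivalent to the convex set $K$. So $X$ is contractible.

We now use two standard results. A finite, simply connected Euclidean polyhedral complex is CAT(0) if all its vertex links are CAT(1) (Gromov; see Bridson and Haefliger, 1999, Chapter II.5). A flag complex of spherical simplices whose edges all have length at least $\pi/2$ is CAT(1) (Moussong; see Davis, 2008, Appendix I).

By Lemma 4, the link of $D$ is the simplicial complex of sets of covered edges with distinct tails. This is a pairwise condition, so the link is flag. Reversing $a\to b$ moves the vertex $Z_D$ by $e_a-e_b$. Two covered edges with distinct tails also have distinct heads. The angle between their directions is therefore $2\pi/3$ if the head of one is the tail of the other, and $\pi/2$ otherwise. Every link is thus CAT(1), and $X$ is CAT(0). ∎
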